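# A Short Proof of the k-MIP Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-Maximum Inner Product (k-MIP) attention, each query uses only its $k$ highest-scoring keys. De Schouwer, Sáez de Ocáriz Borde and Dong showed that k-MIP transformers with two heads of size one and MLP width four approximate every full-attention transformer in $L^p$ on compact sets, for $1\le p<\infty$ and a fixed number $N$ of tokens. We give a short, self-contained proof of this theorem. It uses one fact about attention: a highest-scoring key receives weight at least $1/N$. This lets a single layer announce a maximum to all tokens, and $N$ announcements reveal a quantized input with distinct tokens. No hardmax limit or auxiliary architecture is needed. In the same setting (residual ReLU blocks with MLP biases and no normalization), the proof covers all continuous permutation-equivariant targets, every $k\ge1$ and every token dimension. It uses one head of size one and MLP width one. The total depth is unrestricted, but at most $N$ attention layers are nonzero.

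## 1 Introduction

Full attention (Vaswani et al., 2017) is expensive on large graphs, since every node attends to every other node. De Schouwer et al. (2026) address this by using k-MIP attention in graph transformers. Their k-MIP Approximation Theorem states that deep networks built from this sparse mechanism can still approximate any full-attention transformer in $L^p$ on a compact set.

The difficulty is communication. An output token may depend on the entire input, but a head reads only $k$ tokens. There are no positional encodings with which to schedule the reading, and no spare coordinates in which to store what has been read. The classical solution for narrow transformers, due to Yun et al. (2020a), accumulates a numerical code for the input through a long sequence of hardmax layers. One must then prove that the code is injective and transfer the construction to the actual architecture.

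We avoid this work by letting the MLPs relabel the tokens before every attention layer. On a finite set of inputs any relabeling is possible, so we only have to track what information a token holds.

Our contributions are as follows.

- We prove the k-MIP Approximation Theorem in full, from three short lemmas and a union bound. No earlier approximation or interpolation theorem is used.
- We show that one k-MIP layer, at finite temperature and without attention biases, can broadcast a maximum exactly on any finite set of inputs after a token-wise relabeling (Lemma 2). Repeating this step is the only use of attention in the proof.
- The same argument reduces the number of heads, head size and MLP width from $(2,1,4)$ to $(1,1,1)$. It needs at most $N$ nonzero attention layers at any accuracy, although the number of MLP layers grows.

## 2 Related work

We first recall the origin of the attention mechanism and then the available proof techniques. Appendix B contains a closer comparison.

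### 2.1 Top-k attention

Attention restricted to the largest scores goes back to Zhao et al. (2019). De Schouwer et al. (2026) scale it to large graphs and establish the theorem studied here. They also prove a Weisfeiler–Lehman-type upper bound for GraphGPS, a separate result that we do not revisit.

### 2.2 Universality proofs for transformers

The relevant arguments fall into four groups.

1. **Selective shifts.** Yun et al. (2020a) quantize the input, give each token a code for its context, and look up the output. Yun et al. (2020b) extend this method to sparse attention, using positional embeddings.
2. **Dense aggregation.** Kajitsuka and Sato (2024) separate contexts with one softmax layer, in which every key contributes. Alberti et al. (2023) and de Feo (2026) gather information in additional hidden coordinates. Neither resource is available here when $k<N$.
3. **Abstract criteria.** Cheng et al. (2025) reduce universality for $d\ge2$ to a token distinguishability condition, building on controllability results for residual networks. Their sparse attention corollary concerns patterns that do not depend on the input.
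4. **Exact interpolation.** Alcalde et al. (2026) alternate token-wise moves with attention to separate and interpolate finitely many sequences. They assume $d\ge2$, use tunable residual connections, and match outputs as sets.

Our proof keeps the quantize–contextualize–look-up outline of the first group, and alternates MLPs with attention as in the fourth. Its token-wise ingredients also have precedents. Lin and Jegelka (2018) proved universality of residual networks with one neuron per block. Moving points while a ReLU holds a half-space fixed is a technique of Ruiz-Balet and Zuazua (2023). Passing from interpolation to $L^p$ approximation by shrinking grid cells appears in Li et al. (2023). Tracking information through injective relabelings is familiar from the analysis of graph neural networks (Xu et al., 2019). What we add is the contextual step, Lemmas 2 and 3.

## 3 Method

### 3.1 The attention layer

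Fix $N,d,k\ge1$. The tokens of $X\in\mathbb R^{N\times d}$ are its rows $X_1,\dots,X_N$. A k-MIP layer with $h$ heads of size $m$ computes

$$
\sum_{\ell=1}^h A^\ell XW_V^\ell W_O^\ell,
\qquad
A^\ell=\operatorname{softmax}\!\Big(\tfrac1{\sqrt m}\operatorname{top}_k\big(XW_Q^\ell(XW_K^\ell)^\top\big)\Big),
$$

where $W_Q^\ell,W_K^\ell,W_V^\ell\in\mathbb R^{d\times m}$ and $W_O^\ell\in\mathbb R^{m\times d}$. Both operations act row by row, and $\operatorname{top}_k$ replaces all but the $k$ largest scores by $-\infty$. Full attention is the case $k\ge N$. Ties may be broken by any rule, assumed measurable so that the integrals below are defined.

### 3.2 Announcing the tokens one at a time

Suppose that each token holds an integer $u$, written as the number $(N+1)^u$. Any weighted average that gives the largest of these numbers weight at least $1/N$ reveals the largest exponent. The residual connection lets each token receive this average without losing what it already knew.

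We use this to announce the largest input token. That token recognizes itself and withdraws, so the next round announces the second largest. If the tokens are distinct, then after $N$ rounds each one knows the sorted input and its own place in it. For an equivariant target, this determines the required output.

## 4 Expressive power

We use the transformer classes of De Schouwer et al. (2026).

**Definition 1 (Transformer block).** A block maps $X$ to $Z+\mathrm{MLP}(Z)$, where $Z=X+\mathcal A(X)$. The attention layer $\mathcal A$ has $h$ heads of size $m$. The MLP acts on each row and consists of two affine maps with $r$ ReLU units between them. There is no normalization.

**Definition 2 (Transformer classes).** We write $\mathcal T^{h,m,r}_{\text{k-MIP}}$ and $\mathcal T^{h,m,r}_{\text{full}}$ for the finite compositions of such blocks with k-MIP attention and full attention, respectively.

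Below, $\|\cdot\|_p$ is the entrywise $p$-norm.

**Theorem 1 (k-MIP Approximation Theorem; De Schouwer et al., 2026).** *Let $T_{\text{full}}\in\mathcal T^{h,m,r}_{\text{full}}$, let $U\subseteq\mathbb R^{N\times d}$ be compact, and let $1\le p<\infty$ and $\epsilon>0$. Some $T\in\mathcal T^{2,1,4}_{\text{k-MIP}}$ satisfies*

$$
\Big(\int_U\|T(X)-T_{\text{full}}(X)\|_p^p\,dX\Big)^{1/p}<\epsilon .
$$

Call $f:\mathbb R^{N\times d}\to\mathbb R^{N\times d}$ *equivariant* if $f(PX)=Pf(X)$ for all $X$ and all permutation matrices $P$. We prove the following stronger statement.

**Theorem 2 (One head and one neuron).** *Let $N,d,k\ge1$, and let $f:\mathbb R^{N\times d}\to\mathbb R^{N\times d}$ be continuous and equivariant. For $U,p,\epsilon$ as above, some $T\in\mathcal T^{1,1,1}_{\text{k-MIP}}$ with at most $N$ nonzero attention layers satisfies*

$$
\Big(\int_U\|T(X)-f(X)\|_p^p\,dX\Big)^{1/p}<\epsilon .
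$$

Theorem 1 follows at once. Full-attention blocks are continuous and equivariant, hence so is $T_{\text{full}}$. Padding with zero weights gives $\mathcal T^{1,1,1}_{\text{k-MIP}}\subseteq\mathcal T^{2,1,4}_{\text{k-MIP}}$.

Appendix A contains the complete proof of Theorem 2.

## 5 Conclusion

The $L^p$ universality of k-MIP transformers for continuous equivariant maps on compact sets follows from two operations on finite sets. Residual MLPs implement arbitrary lookup tables, and attention broadcasts a maximum. Both operations can be carried out exactly with one head of size one and one hidden neuron per block.

## References

- S. Alberti, N. Dern, L. Thesing and G. Kutyniok. Sumformer: Universal approximation for efficient transformers. arXiv:2307.02301, 2023.
- A. Alcalde, G. Fantuzzi and E. Zuazua. Exact sequence interpolation with transformers. *Math. Found. Mach. Learn.* 2, 2026. arXiv:2502.02270.
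- J. Cheng, T. Lin, Z. Shen and Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. *NeurIPS*, 2025. arXiv:2506.23551.
- F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.
- J. De Schouwer, H. Sáez de Ocáriz Borde and X. Dong. k-Maximum inner product attention for graph transformers and the expressive power of GraphGPS. *ICLR GRaM Workshop*, 2026. arXiv:2604.03815.
- T. Kajitsuka and I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024. arXiv:2307.14023.
- Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: An approximation perspective. *J. Eur. Math. Soc.* 25, 2023.
- H. Lin and S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.
- D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review* 65, 2023.
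- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020a. arXiv:1912.10077.
- C. Yun, Y.-W. Chang, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. $O(n)$ connections are expressive enough: Universal approximability of sparse transformers. *NeurIPS*, 2020b. arXiv:2006.04862.
- G. Zhao et al. Explicit sparse transformer: Concentrated attention through explicit selection. arXiv:1912.11637, 2019.

## Appendix A. Proof of Theorem 2

### A.1 Two kinds of blocks

Write $\sigma(s)=\max(s,0)$ and $e=(1,0,\dots,0)\in\mathbb R^d$. We use two kinds of blocks, both in $\mathcal T^{1,1,1}_{\text{k-MIP}}$.

An **MLP step** has $W_O=0$ and applies to every row the map

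$$
x\mapsto x+\sigma(\langle w,x\rangle-\theta)\,v,
\qquad w,v\in\mathbb R^d,\quad\theta\in\mathbb R. \tag{1}
$$

Translations are MLP steps: take $w=0$ and $\theta=-1$. A one-dimensional MLP step can be applied to any single coordinate of $\mathbb R^d$ by taking $w$ and $v$ along that axis.

An **attention step** has zero MLP, $W_Q=W_K=W_V=e^\top$, and $W_O=\eta e$ for some $\eta\in\mathbb R$. Suppose its input rows are $z_1e,\dots,z_Ne$ with all $z_j>0$. Its output rows are then $(z_i+\eta a_i)e$, where $a_i=\sum_jA_{ij}z_j$ does not depend on $\eta$. The scores of query $i$ are $z_iz_j$. Hence some key with maximal $z_j$ survives $\operatorname{top}_k$ and receives the largest weight, which is at least $1/N$. Therefore

$$
\frac1N\max_j z_j\;\le\;a_i\;\le\;\max_j z_j. \tag{2}
$$

### A.2 Lookup tables

**Lemma 1.** *Let $S_1,\dots,S_L$ be distinct singletons in $\mathbb R^d$ or, when $d=1$, disjoint compact intervals. For any $y_1,\dots,y_L\in\mathbb R^d$, some composition of MLP steps maps all of $S_j$ to $y_j$ for every $j$.*

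*Proof.* Call $\langle w,x\rangle$ the height of $x$. For intervals take $w=1$, and for singletons take any $w\ne0$ that gives them distinct heights. Number the sets by increasing height. Translate them all along $w$ until they lie strictly above every target.

Now treat $j=L,\dots,1$ in turn. At its turn, $S_j$ lies strictly above the current positions of all the other sets, since those already treated sit at their targets. If $S_j$ is an interval $[c,c']$, first apply $x\mapsto x-\sigma(x-c)=\min(x,c)$, which collapses it and fixes the others. So we may assume $S_j=\{c\}$.

Choose $\theta$ below the height of $c$ and above the heights of all the other sets. The step (1) with $v=(y_j-c)/(\langle w,c\rangle-\theta)$ sends $c$ to $y_j$ and fixes the others. ∎

### A.3 Broadcasting a maximum

Fix a finite set $\mathcal X\subset\mathbb R^{N\times d}$. A *feature* is any function $u(X,i)$ of an input $X\in\mathcal X$ and a row index $i$. Call it **$t$-readable** if there is a composition $G$ of MLP steps and at most $t$ attention steps whose output row determines it:

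$$
G(X)_i=G(X')_{i'}\quad\Longrightarrow\quad u(X,i)=u(X',i')
\qquad\text{for all }X,X'\in\mathcal X\text{ and all }i,i'.
$$

We use two facts.

- **(a)** Any function of a $t$-readable feature is $t$-readable.
- **(b)** If a $t$-readable feature $u$ takes values in $\mathbb R^d$, we can arrange that $G(X)_i=u(X,i)$.

The first is immediate. For the second, append the lookup table $G(X)_i\mapsto u(X,i)$, which is well defined and finite, using Lemma 1.

**Lemma 2.** *If $u$ is $t$-readable and takes values in a totally ordered set, then the feature $\big(u(X,i),\max_j u(X,j)\big)$ is $(t+1)$-readable.*

*Proof.* Replacing the finitely many values of $u$ by their ranks, we may assume that they are integers. By (a) and (b), we can produce the rows $z_ie$ with $z_i=(N+1)^{u(X,i)}$ using at most $t$ attention steps. Append one more attention step. With $u^*=\max_j u(X,j)$, inequality (2) gives

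$$
(N+1)^{u^*-1}<a_i\le(N+1)^{u^*}.
$$

So the pair $(z_i,a_i)$ determines $(u(X,i),u^*)$.

As $(X,i)$ varies, only finitely many pairs $(z_i,a_i)$ occur, and they do not depend on $\eta$. Two different pairs give the same value of $z_i+\eta a_i$ for at most one $\eta$. Choose $\eta$ outside these finitely many exceptions. Then the output row $(z_i+\eta a_i)e$ determines the pair. ∎

### A.4 Exact interpolation

**Lemma 3.** *Let $\mathcal X\subset\mathbb R^{N\times d}$ be a finite set of matrices, each with $N$ distinct rows, and let $f$ be equivariant. Some composition $G$ of MLP steps and at most $N$ attention steps equals $f$ on $\mathcal X$.*

*Proof.* Order vectors and tuples lexicographically, and let $X_{(1)}>\dots>X_{(N)}$ be the sorted rows of $X$. We show by induction on $t=0,\dots,N$ that

$$
u_t(X,i)=\big(X_i,X_{(1)},\dots,X_{(t)}\big)
$$

is $t$-readable. For $t=0$, use the identity map.

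Suppose the claim holds for some $t<N$. Put $b(X,i)=0$ if $X_i$ is among $X_{(1)},\dots,X_{(t)}$, and $b(X,i)=1$ otherwise. The feature $(b,u_t)$ is a function of $u_t$, so it is $t$-readable. Its maximum over the rows of $X$ is

$$
\big(1,X_{(t+1)},X_{(1)},\dots,X_{(t)}\big).
$$

By Lemma 2 and (a), $u_{t+1}$ is $(t+1)$-readable.

Finally, $u_N(X,i)$ determines the sorted matrix $X^\downarrow$ and the position $s$ of $X_i$ in it. Equivariance gives $f(X)_i=f(X^\downarrow)_s$. Thus $f(X)_i$ is a function of $u_N(X,i)$, and (a) and (b) finish the proof. ∎

### A.5 From interpolation to approximation

Choose $R>0$ with $U\subseteq D=[-R,R]^{N\times d}$. Choose $B>0$ such that all entries of $f$ on $D$ lie in $[-B,B]$. Let $\omega$ be the modulus of continuity of $f$ on $D$ in the entrywise maximum norm.

For $n\ge2$, divide $[-R,R]$ into $n$ intervals $[c,c+\delta]$ of length $\delta=2R/n$. From each, keep the part $[c,c+(1-1/n)\delta]$. The kept intervals are compact and disjoint.

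Call $X\in D$ *good* if all its entries lie in kept intervals and the $N$ entries of its first column lie in different ones. For uniformly random $X\in D$, a given entry misses the kept intervals with probability $1/n$. Two given entries share a kept interval with probability at most $1/n$. So the matrices that are not good occupy at most a fraction $(Nd+N^2)/n$ of $D$.

Define $T=C\circ G\circ Q$ as follows.

- **Round.** $Q$ sends every entry lying in a kept interval to that interval's left endpoint. It is obtained by applying the one-dimensional case of Lemma 1 to each coordinate in turn.
- **Interpolate.** The set $\mathcal X=\{Q(X):X\text{ good}\}\subseteq D$ is finite, and each of its matrices has distinct rows. Lemma 3 gives $G$ with $G=f$ on $\mathcal X$.
- **Clip.** $C$ clips all entries to $[-B,B]$, using the MLP steps $s\mapsto s-\sigma(s-B)$ and $s\mapsto s+\sigma(-s-B)$ in each coordinate.

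Then $T\in\mathcal T^{1,1,1}_{\text{k-MIP}}$, with at most $N$ nonzero attention layers. If $X$ is good, then $T(X)=f(Q(X))$, so each entry of $T(X)-f(X)$ has absolute value at most $\omega(\delta)$. For every other $X\in D$, clipping gives the bound $2B$. Hence

$$
\int_U\|T(X)-f(X)\|_p^p\,dX
\;\le\;
Nd\,\operatorname{vol}(D)\left(\omega(2R/n)^p+(2B)^p\,\frac{Nd+N^2}{n}\right).
$$

Since $f$ is uniformly continuous on $D$, the right-hand side is less than $\epsilon^p$ for large $n$. This proves Theorem 2, and with it Theorem 1. ∎

## Appendix B. Discussion

### B.1 Comparison with earlier proofs

The only earlier proof of Theorem 1 that we know of is in the appendix of De Schouwer et al. (2026). We did not have access to that appendix. The table therefore compares our argument with that of Yun et al. (2020a), who prove the corresponding full-attention result with the same parameters $(2,1,4)$. In the table, $\delta$ is the mesh of a grid on the unit cube.

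| | Yun et al. (2020a) | This proof |
|---|---|---|
| Architecture used in the construction | Hardmax and modified activations | The stated architecture |
| Return to softmax and ReLU | A separate approximation argument | Not needed |
| Attention operation | Two-head selective shift with query biases | One head, inequality (2) |
| Separation of contexts | Injectivity and range estimates for an accumulated code | Avoiding finitely many values of $\eta$ |
| Grid inputs with repeated tokens | Tracked through the contextual map | Covered by the final clipping |
| Nonzero attention layers | $\delta^{-d}+1$ | At most $N$ |

Part of their bookkeeping serves a different conclusion: they integrate over the whole space, for compactly supported targets. Theorem 1 asks only for a compact domain.

The other approaches in Section 2.2 do not give Theorem 1 as they stand. In particular, a proof through the criterion of Cheng et al. (2025) would still have to establish token distinguishability for top-$k$ attention and treat $d=1$ separately. It would also rest on their general theorem, whose role is played here by Lemma 1 and Section A.5.

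### B.2 Scope and limitations

As in the original theorem, $N$ is fixed and the error is measured in $L^p$ with $p<\infty$. We make no claim about uniform approximation. The construction is not efficient: its lookup tables can have up to $Nn^{Nd}$ entries, and it places no bound on the size or precision of the weights. It shows that an approximating network exists, and does not address whether training finds one.
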